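# Trading Memory for On-line Solves in Randomly Perturbed Multiparametric Mixed-integer Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-explicit solution of a multiparametric mixed-integer convex program looks up a few binary vectors in a table and solves one convex program for each. We determine how the table size depends on the number $T$ of these solves. We assume a fixed number $p$ of parameters and data that are bounded and Lipschitz in the parameter. In the cost and the constraint, the constant terms and the coefficients of the $m$ binaries are perturbed by uniform noise of small size $\sigma$.

With $2^p$ solves, a bisection algorithm almost surely yields a finite table that gives the exact optimum of the perturbed program. Its expected size is polynomial in $m/\sigma$, and no cost overlap is assumed. With fewer solves, we allow a tolerance $\epsilon$ in both the cost and the constraint. If $r\le p$ is the least affine dimension of $T+1$ admissible binary vectors, then expected memory $\epsilon^{-(p-r)/2}$ suffices, up to factors polynomial in $m/\sigma$ and $\log(1/\epsilon)$. This exponent is optimal among all methods that access at most $T$ fixed-binary programs on-line. For unrestricted binaries, each doubling of $T$ therefore removes one dimension. Without the perturbation, no fixed $T$ short of full enumeration brings the exponent below $p/2$.

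## I. Introduction

Hybrid model predictive control (MPC) requires the solution of a mixed-integer convex program (MICP) at every sampling instant [3]. An implicit controller stores no table, but may have to examine exponentially many binary vectors, called *commutations*. An explicit controller solves nothing, but its table grows rapidly with the accuracy and the state dimension. Between them lie controllers that can afford a few convex solves per sample. This paper determines how much memory those solves can replace.

Approximate explicit solutions have been built by simplicial interpolation [4] and by parametric branch and bound [5]. Malyuta and Açıkmeşe [1], extending [2], treat general MICPs and assign one suboptimal commutation to each simplex. Their convergence analysis rests on the *overlap*, the largest radius such that every ball of that radius is served by a single commutation. The overlap can vanish when the optimal cost jumps by more than the tolerance. They leave open how to choose tolerances that ensure convergence, and their tables reach gigabytes with two to four states.

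Learning-based methods predict several commutations and solve a convex program for each [6], [7], without a guarantee for every parameter. Memory has recently been traded against iterations for smooth convex programs without integer variables [8]. The closest geometric precedent is the approximate Voronoi diagram, which trades the number of cells against the number of sites kept per cell [9]. There, the costs are distances to points.

We work in a smoothed model [10], in which an arbitrary problem is perturbed slightly at random. For a fixed number $p$ of parameters and bounded Lipschitz data, we make three contributions.

1. **An exact solution without overlap.** With $2^p$ solves, a table of polynomial expected size gives the exact optimum of the perturbed problem at every feasible parameter (Theorem 3). The number of solves does not depend on the number of binaries.
2. **A trade-off for fewer solves.** With $T$ solves and a tolerance $\epsilon$ on cost and constraint, the memory exponent is $(p-r(T))/2$ as long as $r(T)\le p$ (Theorem 4). Here $r(T)\ge\log_2(T+1)$ depends only on the set of admissible commutations.
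3. **A matching lower bound.** No method does better if it accesses at most $T$ of the fixed-commutation programs on-line, even adaptively (Theorem 5). The same theorem shows that the perturbation cannot be dropped.

The underlying picture is as follows. With $T$ solves available, fine information is needed only near points where $T+1$ commutations compete. The perturbation makes this a condition of codimension at least $r(T)$. Convexity then halves the exponent, even though the costs may be nonsmooth and the optimal cost discontinuous.

Several tools are borrowed. Lemma 2(a) is a variant of the gap estimates of Beier and Vöcking [11] and of their higher-order version by Röglin and Teng [12]. Lemma 1 is a local, functional form of the Macbeath region hierarchy of Arya, da Fonseca and Mount [13], counted with their Mahler volume idea [14]. The hard instances use the paraboloid construction familiar from the metric entropy of convex functions [15].

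Section II states the problem and the model of computation. Section III gives the algorithms, and Section IV proves their convergence, complexity and optimality. Section V contains examples and Section VI lists open questions.

*Notation.* We write $\mathbb I=\{0,1\}$, $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. For $\delta\in\mathbb I^m$ we set $\delta_0\triangleq1$, and for $a=(a_0,\dots,a_m)$ we set $a[\delta]\triangleq\sum_{i=0}^m a_i\delta_i$. The letter $C$ denotes a positive constant that depends only on $p$ and may change between occurrences. Constants in $O(\cdot)$ also depend only on $p$. A minimum over the empty set is $+\infty$.

## II. Problem Formulation

Let $p,m\ge1$, let $\Theta=[0,1]^p$, and let $\Delta\subseteq\mathbb I^m$ be a nonempty set of admissible commutations. We study

$$
\begin{aligned}
V^*(\theta)=\min_{\delta\in\Delta,\ x\in\mathcal X_\delta}\ & f(\theta,x,\delta)+a[\delta]\\
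\text{s.t. }\ & g(\theta,x,\delta)+b[\delta]\le0 .
\end{aligned}
\tag{$\mathrm P_\theta$}
$$

Fixing $\delta$ gives a convex program $(\mathrm P^\delta_\theta)$ with value $V^*_\delta(\theta)$. We call $f$, $g$ and the sets $\mathcal X_\delta$ the *nominal problem*.

**Assumption 1.** Each $\mathcal X_\delta\subset\mathbb R^n$ is nonempty, compact and convex. On $\Theta\times\mathcal X_\delta$, the functions $f(\cdot,\cdot,\delta)$ and $g(\cdot,\cdot,\delta)$ are continuous, jointly convex, bounded by $1$ in absolute value and $1$-Lipschitz in $\theta$.

The value $1$ is a normalization. A constraint $h(\theta,x,\delta)\in\mathcal K$, with $h$ affine in $(\theta,x)$ and $\mathcal K$ a proper cone with interior point $e$, is represented by a multiple of $g=\min\{t:h+te\in\mathcal K\}$. Equalities that involve $\theta$ must be eliminated first, as in the condensed form of MPC. Constraints that do not involve $\theta$ can be placed in $\mathcal X_\delta$ and $\Delta$, where they are never perturbed or relaxed.

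We extend $f$ to all $\theta\in\mathbb R^p$ by $\min_{\theta'\in\Theta}\{f(\theta',x,\delta)+\|\theta-\theta'\|\}$, and $g$ likewise. This preserves continuity, convexity and the Lipschitz constant.

**Assumption 2.** The entries of $a,b\in\mathbb R^{m+1}$ are independent and uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1/(m+1)$.

The vectors $a$ and $b$ are drawn once, before the table is built. All guarantees refer to the perturbed problem and hold for all $\theta\in\Theta$ simultaneously. All costs on $\Theta$ lie in $[-2,2]$. The role of a condition number is played by

$$\psi\triangleq(m+1)/\sigma\ \ge 4 .$$

**Definition 1.** Let $(\mathrm P_\theta)$ be feasible. A pair $\delta\in\Delta$, $x\in\mathcal X_\delta$ is an *$\epsilon$-solution* if

$$f(\theta,x,\delta)+a[\delta]\le V^*(\theta)+\epsilon,\qquad g(\theta,x,\delta)+b[\delta]\le\epsilon .$$

**Definition 2.** For $T\ge1$, the *rank* $r(T)$ is the least affine dimension of a set of $T+1$ elements of $\Delta$. It is $+\infty$ if $|\Delta|\le T$.

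An affine subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ binary vectors. Hence

$$r(T)\ge\log_2(T+1),\qquad\text{and in particular}\qquad r(2^p)>p. \tag{1}$$

For $\Delta=\mathbb I^m$ and $T<2^m$, subcubes show that $r(T)=\lceil\log_2(T+1)\rceil$.

**Definition 3.** A *$(T,\epsilon)$-scheme* has two parts.

- Off-line, it maps the nominal problem and $(a,b)$ to a finite bit string, measurably in $(a,b)$.
- On-line, a deterministic procedure receives the string and $\theta,a,b,\Delta,\sigma,\epsilon$. It may *open* at most $T$ commutations, one after another. Opening $\delta$ reveals $\mathcal X_\delta$, $f(\cdot,\cdot,\delta)$ and $g(\cdot,\cdot,\delta)$ completely.

For every nominal problem and almost every $(a,b)$, the procedure must output the commutation of an $\epsilon$-solution at every feasible $\theta\in\Theta$. We let $S(T,\epsilon)$ be the infimum, over schemes, of the expected string length for the worst nominal problem satisfying Assumption 1.

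Opening a commutation gives more information than solving its convex program, which strengthens the lower bound. Our algorithms solve just one convex program for each commutation that they open. The memory $S$ counts the table, not the problem data held by the solver.

## III. Semi-explicit Solution of $(\mathrm P_\theta)$

### A. Exact List Computation

The function $V^*_\delta$ can be infinite or arbitrarily steep. We avoid this by treating the cost level $v$ as one more parameter. For $z=(\theta,v)\in\mathbb R^{p+1}$, define

$$W_\delta(z)\triangleq\min_{x\in\mathcal X_\delta}\max\{f(\theta,x,\delta)+a[\delta]-v,\ g(\theta,x,\delta)+b[\delta]\},$$

and $W^*\triangleq\min_{\delta\in\Delta}W_\delta$. Each $W_\delta$ is convex and nonincreasing in $v$. It is $1$-Lipschitz in $\theta$ and in $v$, hence $2$-Lipschitz in $z$. Moreover,

$$W_\delta(\theta,v)\le0\iff V^*_\delta(\theta)\le v. \tag{2}$$

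Let $W^0_\delta$ be the same function for $a=b=0$, and put $c\triangleq a-b$. Then

$$W_\delta(\theta,v)=W^0_\delta(\theta,v-c[\delta])+b[\delta]. \tag{3}$$

For a center $\theta_0\in\Theta$ and a radius $s>0$, define

$$
\begin{aligned}
\bar v&\triangleq\min\big\{2,\ \min\{v:W^*(\theta_0,v)\le-s\}\big\},\\
\mathcal L(\theta_0,s)&\triangleq\{\delta\in\Delta:W_\delta(\theta_0,\bar v)\le s\}.
\end{aligned}
\tag{4}
$$

The level $\bar v\in[-2,2]$ is obtained from one MICP with its constraint tightened by $s$. To list $\mathcal L$, or to find that it has more than $L$ elements, takes at most $L+1$ mixed-integer feasibility problems. Each excludes the commutations already found.

**Theorem 1.** Let Assumption 1 hold and let $a,b$ lie in the box of Assumption 2. Let $\theta\in\Theta$ with $\|\theta-\theta_0\|\le s$, and write $\mathcal L=\mathcal L(\theta_0,s)$.

(a) If $\delta\notin\mathcal L$ and $v\le\bar v$, then $W_\delta(\theta,v)>0$.

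(b) If $(\mathrm P_\theta)$ is feasible, then $V^*(\theta)\le\bar v$ and every optimal commutation belongs to $\mathcal L$.

*Proof.* For (a), $W_\delta(\theta,v)\ge W_\delta(\theta_0,\bar v)-s>0$. The inequality in (b) is clear if $\bar v=2$. Otherwise $W^*(\theta,\bar v)\le W^*(\theta_0,\bar v)+s\le0$, and (2) applies. An optimal $\delta$ therefore has $W_\delta(\theta,\bar v)\le0$, so it lies in $\mathcal L$ by (a). ∎

> **Algorithm 1.** Computation of lists of length at most $L$.
>
> 1. Create the root node $\Theta$.
> 2. **While** some node $\mathcal R$ is unprocessed:
> 3. &emsp;Let $\theta_0$ be the center of the cube $\mathcal R$ and $s$ its half-diagonal.
> 4. &emsp;**If** $|\mathcal L(\theta_0,s)|\le L$, make $\mathcal R$ a leaf with list $\mathcal L(\theta_0,s)$.
> 5. &emsp;**Else** halve every side of $\mathcal R$ and add the $2^p$ subcubes as children.

As in [1], different branches can be processed in parallel. On-line, we locate a leaf containing $\theta$ and solve $(\mathrm P^\delta_\theta)$ for each $\delta$ in its list. By Theorem 1, the best result is an exact optimum. If all these programs are infeasible, then so is $(\mathrm P_\theta)$.

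### B. Implementation with Fewer Solves

Now let $r\triangleq r(T)\le p$ and $0<\epsilon\le1/2$. We run Algorithm 1 with $L=2^p$ and shorten the list on-line, using stored estimates of the functions $W_\delta$. For $j\ge0$, put

$$s_j\triangleq2^{-j}/\psi,\qquad \eta_j\triangleq4^{-j}/\psi .$$

**Lemma 1.** Let $d=p+1$ and let $W:\mathbb R^d\to\mathbb R$ be convex and $2$-Lipschitz. For each level $j\ge0$ there is a cover of $\mathbb R^d$ by ellipsoids, called *patches*, with the following properties.

(a) Each patch lies within distance $s_j$ of a point called its *anchor*. It carries an affine function $\ell$ with $\ell\le W\le\ell+\eta_j$ on the patch.

(b) A patch of level $j$ meets at most $C$ patches of level $j+1$.

(c) A cube of side $1/\psi$ meets at most $C2^{jd}$ patches of level $j$.

(d) If the anchor $z$ satisfies $\|z\|+|W(z)|\le C$, the patch and its function are described by $O(j+\log\psi)$ bits.

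*Proof.* Let $F(z)=W(z)+\frac\psi2\|z\|^2$ and

$$\mathcal M_j(z)\triangleq\{u:F(z+u)+F(z-u)-2F(z)\le\eta_j\}.$$

The second difference is an even convex function of $u$, and lies between $\psi\|u\|^2$ and $\psi\|u\|^2+4\|u\|$. So $\mathcal M_j(z)$ is a symmetric convex body, and

$$\tfrac{\eta_j}{5}\mathbb B\subseteq\mathcal M_j(z)\subseteq s_j\mathbb B,\qquad \tfrac14\mathcal M_j(z)\subseteq\mathcal M_{j+1}(z)\subseteq\mathcal M_j(z). \tag{5}$$

*Nearby bodies are comparable.* Subtract from $F$ a supporting affine function at $z$. The remainder takes values in $[0,\eta_j]$ on $z+\mathcal M_j(z)$. Let $w\in z+\frac12\mathcal M_j(z)$ and $u\in\frac12\mathcal M_j(z)$. The second difference at $w$ with step $u$ is then at most $2\eta_j$, so with step $u/2$ it is at most $\eta_j$. Thus $\mathcal M_j(z)\subseteq4\mathcal M_j(w)$. If moreover $w\in z+\frac18\mathcal M_j(z)$, then $z\in w+\frac12\mathcal M_j(w)$ and the two points can exchange roles. Therefore

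$$w\in z+\tfrac18\mathcal M_j(z)\ \Longrightarrow\ \tfrac14\mathcal M_j(z)\subseteq\mathcal M_j(w)\subseteq4\mathcal M_j(z). \tag{6}$$

*Construction.* Let $\lambda=1/(544\sqrt d)$. Choose a maximal set of anchors $z$ whose *cores* $z+\lambda\mathcal M_j(z)$ are pairwise disjoint. For any $w$, the set $w+\lambda\mathcal M_j(w)$ meets the core of some anchor $z$. Applying (6) twice at a common point gives $\mathcal M_j(w)\subseteq16\mathcal M_j(z)$, so $w\in z+17\lambda\mathcal M_j(z)$.

By John's theorem [18], a symmetric convex body $\mathcal M$ lies in an ellipsoid contained in $\sqrt d\,\mathcal M$. So there is an ellipsoid between $z+34\lambda\mathcal M_j(z)$ and $z+\frac1{16}\mathcal M_j(z)$. Round its center and generator matrix, moving it by at most $\lambda\eta_j$ in Hausdorff distance. By (5), the resulting patch $\mathcal E$ satisfies

$$z+17\lambda\mathcal M_j(z)\subseteq\mathcal E\subseteq z+\tfrac18\mathcal M_j(z).$$

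Hence the patches cover $\mathbb R^d$. On $\mathcal E$, a supporting affine function of $W$ at $z$ has error at most $\eta_j/8$. Lower it by $\eta_j/4$ and round it, changing its values on $\mathcal E$ by at most $\eta_j/4$. This proves (a) and (d).

*Proof of (b).* Suppose that patches of levels $j$ and $j+1$, with anchors $z$ and $z'$, have a common point. By (5) and (6),

$$\tfrac1{64}\mathcal M_j(z)\subseteq\mathcal M_{j+1}(z')\subseteq16\mathcal M_j(z).$$

So the core of $z'$ lies in $z+3\mathcal M_j(z)$ and has volume at least $(\lambda/64)^d\operatorname{vol}\mathcal M_j(z)$. These cores are disjoint, so there are at most $C$ of them.

*Proof of (c).* Let $\mathcal G'$ be the $1/\psi$-neighborhood of the cube. It contains the cores of all patches that meet the cube. By (6), each core contributes at least $(\lambda/4)^d$ to

$$\int_{\mathcal G'}\frac{dw}{\operatorname{vol}\mathcal M_j(w)} . \tag{7}$$

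To bound (7), introduce the approximate subdifferential

$$\mathcal Y(w)\triangleq\{y:F(w+u)\ge F(w)+y^{\mathsf T}u-\eta_j\ \text{ for all }u\}.$$

Take $y_0\in\partial F(w)$ and put $G(u)=F(w+u)-F(w)-y_0^{\mathsf T}u\ge0$. If $u$ is on the boundary of $\mathcal M_j(w)$, then $G(u)+G(-u)=\eta_j$. After changing the sign of $u$ if necessary, $G(u)\ge\eta_j/2$. It follows that $\zeta\eta_j/2\le G(\zeta u)+\eta_j$ for all real $\zeta$: this is trivial for $\zeta\le1$ and follows from convexity for $\zeta\ge1$.

The Hahn–Banach theorem extends the linear function $\zeta u\mapsto\zeta\eta_j/2$ to a linear minorant of $G+\eta_j$. This gives $y\in\mathcal Y(w)$ with $(y-y_0)^{\mathsf T}u=\eta_j/2$. Since $y_0\in\mathcal Y(w)$, comparing support functions yields

$$\mathcal Y(w)-\mathcal Y(w)\supseteq\tfrac{\eta_j}2\,\mathcal M_j(w)^\circ ,$$

where $\circ$ denotes the polar body. We now use two standard consequences of John's theorem [18]: $\operatorname{vol}\mathcal M\cdot\operatorname{vol}\mathcal M^\circ\ge1/C$ for symmetric convex bodies, and $\operatorname{vol}(\mathcal Y-\mathcal Y)\le C\operatorname{vol}\mathcal Y$ for convex bodies. They show that (7) is at most

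$$C\eta_j^{-d}\operatorname{vol}\{(w,y):w\in\mathcal G',\ y\in\mathcal Y(w)\}.$$

Let $w_y$ minimize $F(w)-y^{\mathsf T}w$. If $y\in\mathcal Y(w)$, strong convexity gives $\|w-w_y\|\le\sqrt{2\eta_j/\psi}=\sqrt2\,s_j$. Also $\|y-\psi w_y\|\le2$, because $y-\psi w_y\in\partial W(w_y)$. Thus $y$ ranges over a ball of radius $C$, and for each $y$ the admissible $w$ have volume at most $Cs_j^d$. So (7) is at most $C(s_j/\eta_j)^d=C2^{jd}$. ∎

We apply Lemma 1 to each nominal function $W^0_\delta$ and transfer the patches to $W_\delta$ by (3). The positions of the patches then depend on $(a,b)$ only through $c$. We store only a small part of this hierarchy, selected by the following notion.

**Definition 4.** Let $\mathcal N(z,s)\triangleq\{\delta:W_\delta(z)\le s\}$. The point $z$ is a *$(k,s)$-tie* if $W^*(z)\ge-s$ and $\mathcal N(z,s)$ has affine dimension at least $k$. The tie *involves* the elements of $\mathcal N(z,s)$.

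If every $W_\delta$ changes by at most $s'$ between a $(k,s)$-tie $z$ and a point $z'$, then $z'$ is a $(k,s+s')$-tie. It involves every commutation that $z$ involves.

Let $t=\epsilon/3$, let $j_*$ be the least $j\ge0$ with $\eta_j\le t$, and let $\mathcal Q=\Theta\times[-4,2]$. The table contains the following items.

- The tree of Algorithm 1. Each leaf keeps its list and $\hat v$, the largest multiple of $t$ not exceeding its level $\bar v$.
- For each leaf $\mathcal R$ and each $\delta$ in its list, the level-$0$ patches of $W_\delta$ that meet $\mathcal R\times[-4,2]$.
- For $1\le j\le j_*$ and each $\delta$, the level-$j$ patches of $W_\delta$ that meet $\mathcal Q$ and whose anchor is an $(r,10s_j)$-tie involving $\delta$.

Each stored patch points to the stored patches of the same commutation that it meets at the next level.

> **Algorithm 2.** On-line evaluation at $\theta$, in a leaf with data $(\mathcal L,\hat v)$.
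>
> **Procedure** Test$(v)$, with $z=(\theta,v)$:
>
> 1. $\mathcal C\leftarrow\mathcal L$.
> 2. **For** $j=0,\dots,j_*$:
> 3. &emsp;For each $\delta\in\mathcal C$, find a stored level-$j$ patch of $W_\delta$ containing $z$. Let $\ell_\delta$ be the value of its affine function at $z$.
> 4. &emsp;Delete from $\mathcal C$ every $\delta$ with $\ell_\delta>3t$.
> 5. &emsp;**If** some $\delta\in\mathcal C$ has $\ell_\delta+\eta_j\le2t$, **return** (high, $\{\delta\}$).
> 6. &emsp;**If** $|\mathcal C|\le T$, **return** (low, $\mathcal C$).
> 7. **Return** (low, $\emptyset$).
>
> **Main routine:**
>
> 8. **If** Test$(\hat v)$ is low, let $\mathcal O$ be the set it returns.
> 9. **Else** bisect over the multiples of $t$ in $[-4,\hat v]$ to find $v$ such that Test$(v)$ is low and Test$(v+t)$ is high. Let $\mathcal O$ be the union of the two returned sets.
> 10. For each $\delta\in\mathcal O$, solve $(\mathrm P^\delta_\theta)$ with the constraint bound $0$ replaced by $\epsilon$. Return the cheapest solution.

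**Theorem 2.** Under the hypotheses of Theorem 1 on the data, suppose that Algorithm 1 has terminated. Then every patch requested on line 3 is stored, and $|\mathcal O|\le T$. If $(\mathrm P_\theta)$ is feasible, Algorithm 2 returns an $\epsilon$-solution.

*Proof.* The requested patches of level $0$ are stored by construction. Suppose that Test reaches a level $j\ge1$. At the end of level $j-1$ we had $|\mathcal C|>T$ and $\eta_{j-1}>t$, and every $\delta\in\mathcal C$ satisfied

$$-\eta_{j-1}<\ell_\delta\le W_\delta(z)\le3t+\eta_{j-1}\le4\eta_{j-1}.$$

All other commutations have $W_\delta(z)>0$, by line 4 or by Theorem 1(a). So $z$ is an $(r,4\eta_{j-1})$-tie involving all of $\mathcal C$. The anchor of a level-$j$ patch containing $z$ is within $s_j$ of $z$, and $4\eta_{j-1}+2s_j\le10s_j$. Hence every such patch of every $\delta\in\mathcal C$ is stored.

The three exits of Test have the following meanings.

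- On line 5, the returned commutation satisfies $W_\delta(z)\le2t$.
- On line 6, $\mathcal C$ contains every $\delta\in\mathcal L$ with $W_\delta(z)\le3t$.
- On line 7, every $\delta\in\mathcal L$ has $W_\delta(z)>t$, because $\eta_{j_*}\le t$.

Suppose that line 8 applies. Then $|\mathcal O|\le T$. If the problem is feasible, Theorem 1(b) gives an optimal $\delta\in\mathcal L$ with $W_\delta(\theta,\hat v)\le t$. So the exit was on line 6 and $\delta\in\mathcal O$.

Suppose that line 9 applies. For $v\le-3$ all $W_\delta(\theta,v)\ge1>2t$, so Test is low at the smallest grid value. Bisection keeps a low lower end and a high upper end, and therefore succeeds. Let $\delta^+$ be returned at $v+t$, so that $W_{\delta^+}(\theta,v)\le3t$. If Test$(v)$ exits on line 6, its set already contains $\delta^+$. Otherwise $\mathcal O=\{\delta^+\}$. Either way, $|\mathcal O|\le T$.

If $V^*(\theta)\le v$, an optimal $\delta\in\mathcal L$ has $W_\delta(\theta,v)\le0$. The exit was then on line 6, and $\delta\in\mathcal O$. If $v<V^*(\theta)<\infty$, then $W_{\delta^+}(\theta,V^*(\theta))\le3t=\epsilon$.

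In every feasible case, some $\delta\in\mathcal O$ has $W_\delta(\theta,V^*(\theta))\le\epsilon$. Line 10 therefore returns an $\epsilon$-solution. ∎

## IV. Properties

### A. Convergence

We first extend the overlap of [1] from single commutations to lists, at zero tolerance.

**Definition 5.** The *overlap of order $L$*, denoted $\gamma_L$, is the supremum of all $\gamma\ge0$ with the following property. For each $\theta\in\Theta$, some set of at most $L$ commutations contains an optimal one at every feasible point of $(\theta+\gamma\mathbb B)\cap\Theta$.

We will prove that $\gamma_{2^p}>0$ almost surely. The main step is to show that ties are rare. Part (b) of the next lemma lets every commutation have its own set of test points, without losing a factor $|\Delta|$.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $1\le k\le p+1$.

(a) A fixed point is a $(k,s)$-tie with probability at most $C(\psi s)^{k+1}$.

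(b) Fix a cube of side $1/\psi$ in $\mathbb R^{p+1}$, and let $s\le10/\psi$. For each $\delta$, let $\mathcal Z_\delta$ be a set of at most $N$ points within distance $1/\psi$ of the cube, depending measurably on $c$ only. Count the pairs $(\delta,z)$ such that $z\in\mathcal Z_\delta$ is a $(k,s)$-tie involving $\delta$. The expected count is at most $CN(\psi s)^{k+1}$.

*Proof.* Given $c$, the $b_i$ are independent and uniform on intervals of length $2\sigma-|c_i|$. Let $\phi_i=1/(2\sigma-|c_i|)$ be their densities. The $\phi_i$ are independent. Since $c_i$ has density $(2\sigma-|c_i|)/(4\sigma^2)$ on $[-2\sigma,2\sigma]$, we have

$$\mathbb E\phi_i=1/\sigma. \tag{8}$$

For $J\subseteq\{0,\dots,m\}$ with $|J|=k+1$, call $\delta_J\in\mathbb I^J$ the *pattern* of $\delta$. Let $A_J(z)$ be the event that $W^*(z)\ge-s$ and that $\mathcal N(z,s)$ contains $k+1$ commutations with linearly independent patterns. Since $\delta_0=1$, every $(k,s)$-tie satisfies $A_J(z)$ for some $J$. There are at most $(m+1)^{k+1}$ choices of $J$.

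Let $\mathcal F_J$ be generated by $c$ and the $b_i$ with $i\notin J$. By (3), the numbers

$$w_\pi\triangleq\min\{W_\delta(z)-b_J^{\mathsf T}\pi:\delta\in\Delta,\ \delta_J=\pi\},\qquad\pi\in\mathbb I^J,$$

are $\mathcal F_J$-measurable, even if $z$ depends on $c$. On $A_J(z)$, there are $k+1$ independent patterns with $|w_\pi+b_J^{\mathsf T}\pi|\le s$. They form an integer matrix whose determinant has absolute value at least $1$. So these inequalities confine $b_J$ to a set of volume at most $(2s)^{k+1}$. There are at most $2^{(k+1)^2}$ such matrices, hence

$$\mathbb P(A_J(z)\mid\mathcal F_J)\le Cs^{k+1}\prod_{i\in J}\phi_i. \tag{9}$$

Taking expectations and summing over $J$ proves (a).

For (b), let $z_0$ be the center of the cube. If $(\delta,z)$ is counted, then $W_\delta(z)\le W^*(z)+2s$. By Lipschitz continuity, $W_\delta(z_0)\le W^*(z_0)+\eta$ with $\eta=C/\psi$. In particular, for every $J$ the commutation $\delta$ belongs to

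$$\mathcal H_J\triangleq\{\delta\in\Delta:W_\delta(z_0)\le W_{\delta'}(z_0)+\eta\ \text{ for all }\delta'\in\Delta\text{ with }\delta'_J=\delta_J\}.$$

The set $\mathcal H_J$ is $\mathcal F_J$-measurable, because $b_J$ cancels in these comparisons.

To bound its size we use Pajor's lemma [16]. A set of binary vectors *shatters* an index set $I$ if its restrictions to $I$ fill $\mathbb I^I$. The lemma states that a set of binary vectors shatters at least as many index sets as it has elements, the empty index set included.

Fix a pattern. Let $\Delta'$ be the set of commutations with that pattern, and suppose that $\mathcal H_J\cap\Delta'$ shatters $I$. Then $I$ is disjoint from $J$. For $\rho\in\mathbb I^I$, put

$$w'_\rho=\min\{W_\delta(z_0)-b_I^{\mathsf T}\rho:\delta\in\Delta',\ \delta_I=\rho\}.$$

Given $c$, these numbers do not depend on $b_I$. Shattering places every $w'_\rho+b_I^{\mathsf T}\rho$ within $\eta$ above the minimum of $W_\delta(z_0)$ on $\Delta'$. Comparing $\rho=0$ with the unit vectors $e_i$ gives $|w'_{e_i}+b_i-w'_0|\le\eta$ for all $i\in I$. Given $c$, this has probability at most $\prod_{i\in I}2\eta\phi_i$. Summing over $I$ and over the patterns,

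$$\mathbb E\big(|\mathcal H_J|\ \big|\ c\big)\le2^{k+1}\prod_{i\notin J}(1+2\eta\phi_i). \tag{10}$$

The count in (b) is at most $\sum_J\sum_{\delta\in\mathcal H_J}\sum_{z\in\mathcal Z_\delta}\mathbf 1_{A_J(z)}$. Apply (9), then (10), then (8). The expectation is at most

$$(m+1)^{k+1}\cdot CN\,(s/\sigma)^{k+1}(1+2\eta/\sigma)^{m}.$$

The last factor is at most $e^{2\eta\psi}\le C$, which proves (b). ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $r(L)>p$, as is always the case for $L=2^p$. Then Algorithm 1 terminates almost surely, and its table solves $(\mathrm P_\theta)$ exactly on $\Theta$ with at most $L$ convex solves. The number of nodes $\Lambda$ and the depth $\tau$ of the tree satisfy

$$\mathbb E\Lambda\le C\psi^{p+1},\qquad\mathbb P(\tau>j)\le C\psi^{p+2}2^{-j}.$$

Moreover, $\mathbb P(\gamma_L<\gamma)\le C\psi^{p+2}\gamma$ for $0<\gamma\le1$.

*Proof.* Fix $\theta_0\in\Theta$ and $s\le C$. By (4), $W^*(\theta_0,v)>-s$ for all $v<\bar v$, so $W^*(\theta_0,\bar v)\ge-s$ by continuity. If $|\mathcal L(\theta_0,s)|>L$, then $(\theta_0,\bar v)$ is a $(p+1,s)$-tie. Rounding $\bar v$ to a multiple of $s$ gives a $(p+1,2s)$-tie at one of at most $C/s$ fixed points. Lemma 2(a) yields

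$$\mathbb P\big(|\mathcal L(\theta_0,s)|>L\big)\le C\psi^{p+2}s^{p+1}. \tag{11}$$

There are $2^{jp}$ dyadic cubes of depth $j$, each with $s=\sqrt p\,2^{-j-1}$. The expected number that are split is therefore at most

$$\min\{2^{jp},\ C\psi^{p+2}2^{-j}\}.$$

This gives the tail bound for $\tau$, and with it almost sure termination. Exactness follows from Theorem 1. Summing over $j$, and switching between the two bounds where $2^{j(p+1)}=\psi^{p+2}$, gives

$$\mathbb E\Lambda\le C\psi^{p(p+2)/(p+1)}\le C\psi^{p+1}.$$

Finally, take a $\gamma$-net of $\Theta$ with at most $C\gamma^{-p}$ points. If $|\mathcal L(\theta_0,2\gamma)|\le L$ at every net point, Theorem 1 gives $\gamma_L\ge\gamma$. A union bound with (11) finishes the proof. ∎

No tolerance has to be selected for Theorem 3, and jumps of $V^*$ of any height are allowed. The off-line work is at most $L+2$ mixed-integer problems per node.

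### B. Complexity

We now bound the memory needed when fewer solves are available. A *word* is a string of $O(m+\log(\psi/\epsilon))$ bits.

**Theorem 4.** Let Assumptions 1 and 2 hold, let $r=r(T)\le p$, and let $0<\epsilon\le1/2$. The expected number of words in the table of Algorithm 2 is at most

$$
C\psi^{p+2}+C\psi^{p+1}\cdot
\begin{cases}
\epsilon^{-(p-r)/2}, & r<p,\\
\log(1/\epsilon), & r=p.
\end{cases}
$$

Apart from its at most $T$ convex solves, an evaluation takes

$$O\big(\tau+(m+\log(\psi/\epsilon))\log(1/\epsilon)\big)$$

operations on words and real numbers, where $\tau$ is the depth in Theorem 3.

*Proof.* The shape of the tree can be stored and navigated with $O(1)$ bits per node [17], and each leaf holds $O(1)$ words. At most $2^m(\psi/\epsilon)^{C}$ patches of level at most $j_*$ meet $\mathcal Q$, so a pointer to a patch fits in a word. By Lemma 1(b) and (d), each stored patch takes $O(1)$ words. It remains to count the stored patches.

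Cover $\mathcal Q$ by a grid of at most $C\psi^{p+1}$ cubes of side $1/\psi$. For a leaf $\mathcal R$, the set $\mathcal R\times[-4,2]$ meets at most $C\psi(1+\psi^p\operatorname{vol}\mathcal R)$ of them. By Lemma 1(c), at most $C\psi(\Lambda+\psi^p)$ patches of level $0$ are stored. By Theorem 3, the expectation of this number is at most $C\psi^{p+2}$.

For a level $j\ge1$ and a grid cube, let $\mathcal Z_\delta$ consist of the anchors of the level-$j$ patches of $W_\delta$ that meet the cube. These sets depend only on $c$, and $|\mathcal Z_\delta|\le C2^{j(p+1)}$ by Lemma 1(c). Apply Lemma 2(b) with $k=r$ and $s=10s_j$. The expected number of stored level-$j$ patches that meet the cube is at most

$$C\,2^{j(p+1)}\,2^{-j(r+1)}=C\,2^{j(p-r)}.$$

If $j_*\ge1$, then $\eta_{j_*-1}>t$, so $4^{j_*}\le3/\epsilon$. Summing over the cubes and over $1\le j\le j_*$ proves the memory bound.

Locating the leaf takes $O(\tau+1)$ operations, and there are $O(\log(1/\epsilon))$ calls to Test. Each call handles at most $2^p$ commutations. We keep the level-$0$ patches sorted by commutation and grid cube, so a binary search finds one in $O(m+\log\psi)$ operations. Each further level costs $O(1)$ by Lemma 1(b). ∎

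The exponent in Theorem 4 cannot be improved.

**Theorem 5.** Let $T\ge1$ and $0<\epsilon\le1/16$.

(a) Let Assumption 2 hold with $\sigma\le1/(16pm)$, and let $r=r(T)<p$. Then

$$S(T,\epsilon)\ge\frac{\epsilon^{-(p-r)/2}}{CT^2}-1 .$$

(b) If instead $a=b=0$ and $T<|\Delta|$, then

$$S(T,\epsilon)\ge\frac{\epsilon^{-p/2}}{CT^2}-1 .$$

*Proof.* We prove (a) first.

*The problems.* Choose $\mathcal D\subseteq\Delta$ with $T+1$ elements and affine dimension $r$. Among the $r$-simplices with vertices in $\mathcal D$, let $\delta^{(0)},\dots,\delta^{(r)}$ span one of largest volume. By Cramer's rule, each $\delta\in\mathcal D$ can be written as

$$\delta=\delta^{(0)}+\sum_{k=1}^r\mu_k(\delta)\,(\delta^{(k)}-\delta^{(0)}),\qquad|\mu_k(\delta)|\le1 .$$

Let $\kappa=1/(8p)$ and $h=2\sqrt{\epsilon/\kappa}$. Let $y_1,\dots,y_P$ be the points of $h\mathbb Z^{p-r}\cap[0,1]^{p-r}$, so that $P\ge h^{-(p-r)}$. For an array $X=(X_{i\delta})$ with entries in $\{0,1,2\}$, indexed by $i\le P$ and $\delta\in\mathcal D$, put

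$$q_\delta(y)=\max_{i\le P}\big\{\kappa(2y_i^{\mathsf T}y-\|y_i\|^2)+2\epsilon X_{i\delta}\big\}.$$

Since $2y_i^{\mathsf T}y-\|y_i\|^2=\|y\|^2-\|y-y_i\|^2$ and $\kappa h^2=4\epsilon$, we have

$$q_\delta(y_i)=\kappa\|y_i\|^2+2\epsilon X_{i\delta}.$$

Also $0\le q_\delta\le3/8$ on $[0,1]^{p-r}$.

Write $\theta=(\theta',y)$ with $\theta'\in[0,1]^r$. Let each $\mathcal X_\delta$ be a single point, let $g\equiv-1$, and set

$$
f(\theta,x,\delta)=
\begin{cases}
\kappa\,\mu(\delta)^{\mathsf T}(\theta'-\tfrac12\mathbf 1)+q_\delta(y), & \delta\in\mathcal D,\\
1, & \delta\notin\mathcal D.
\end{cases}
$$

Assumption 1 holds, and every commutation is feasible everywhere.

*The queries.* Fix a scheme, and fix $(a,b)$ for which it is correct on all of these finitely many problems. Put $\alpha_k=a[\delta^{(k)}]-a[\delta^{(0)}]$, so that $|\alpha_k|\le m\sigma\le\kappa/2$. Then the points

$$\theta^{(i)}=(\tfrac12\mathbf 1-\alpha/\kappa,\ y_i),\qquad i\le P,$$

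lie in $\Theta$. At $\theta^{(i)}$, the cost of $\delta\in\mathcal D$ is $a[\delta^{(0)}]+q_\delta(y_i)$. Any other commutation costs at least $a[\delta^{(0)}]+15/16$. So the scheme must output a $\delta\in\mathcal D$ that minimizes $X_{i\delta}$.

*The information bound.* Let $\beta=1/(4T)$. Draw the entries of $X$ independently, with values $0,1,2$ having probabilities $\beta,1-2\beta,\beta$. Let $B$ be the stored string, $X_\delta$ the column of $\delta$, and $X_{-\delta}$ the remaining columns.

Call $(i,\delta)$ *pinned* if $X_{i\delta'}=1$ for all $\delta'\in\mathcal D\setminus\{\delta\}$ and the on-line procedure does not open $\delta$ on input $\theta^{(i)}$. Let $N_\delta$ be the number of pinned pairs in column $\delta$.

From $(B,X_{-\delta})$ we can simulate the procedure until it either opens $\delta$ or stops. So these data determine which pairs in column $\delta$ are pinned, and the output for each of them. If that output is $\delta$, correctness forces $X_{i\delta}\ne2$. If it is not, correctness forces $X_{i\delta}\ne0$.

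Given $(B,X_{-\delta})$, the column $X_\delta$ is therefore confined to a set of prior probability at most $(1-\beta)^{N_\delta}$. A distribution supported on such a set has relative entropy at least $N_\delta\log_2\frac1{1-\beta}\ge\beta N_\delta$ with respect to the prior. Write $H$ for entropy and $I$ for mutual information, both in bits. Since the columns are independent,

$$H(B)\ge I(X_\delta;B\mid X_{-\delta})=I(X_\delta;B,X_{-\delta})\ge\beta\,\mathbb EN_\delta .$$

Every run leaves some element of $\mathcal D$ unopened, so every row of ones contains a pinned pair. Hence

$$\sum_{\delta\in\mathcal D}\mathbb EN_\delta\ge P(1-2\beta)^{T+1}\ge P/4 .$$

Averaging over the $T+1\le2T$ columns gives $H(B)\ge P/(32T^2)$.

Bit strings have a prefix-free encoding of length $2|B|+1$, where $|B|$ is the length of $B$. So $\mathbb E|B|\ge P/(64T^2)-1/2$. This holds for almost every $(a,b)$. By Fubini's theorem, some fixed $X$ satisfies the same bound in expectation over $(a,b)$, which proves (a).

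For (b), take any $\mathcal D\subseteq\Delta$ with $T+1$ elements, omit $\theta'$, and let $y$ range over $[0,1]^p$. The argument is otherwise unchanged. ∎

Theorems 3, 4 and 5 together determine the trade-off.

**Corollary 1.** Fix $p$, $\Delta$, $T\ge1$ and $0<\sigma\le1/(16pm)$. Under Assumptions 1 and 2,

$$\lim_{\epsilon\to0}\frac{\log(1+S(T,\epsilon))}{\log(1/\epsilon)}=\frac{\max\{p-r(T),\,0\}}2 .$$

*Proof.* For $r(T)<p$, combine Theorems 4 and 5(a). For $r(T)=p$, Theorem 4 gives a polylogarithmic bound. For $r(T)>p$, Theorem 3 with $L=T$ gives a bound that does not depend on $\epsilon$. ∎

## V. Examples

The examples in this section are analytical. We report no simulations.

### A. Satellite Position Control

The problems in [1] regulate a satellite whose thrusters have a minimum impulse. They have $p=2$ out of plane and $p=4$ in plane. Once the dynamics are eliminated and the data are scaled, they satisfy Assumption 1. The thruster constraints belong to $\mathcal X_\delta$ and the robust state constraints to $g$. By Theorem 3, their perturbed versions can be solved exactly with $4$ and $16$ convex solves respectively, for any prediction horizon.

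A richer perturbation lowers these numbers. Append to $\delta$ all products of at most $q$ of its entries, and apply Assumption 2 to the longer vector. Then

$$r(T)\ge T\qquad\text{for }T\le2^{q+1}-2. \tag{12}$$

To see this, suppose that an affine dependence among the extended vectors has nonempty support of size below $2^{q+1}$. Choose an original coordinate that is not constant on the support, and keep the vectors with its less frequent value. After at most $q$ such steps one vector remains. So some polynomial of degree at most $q$ equals $1$ at that vector and $0$ on the rest of the support. This polynomial is affine in the extended vector, which contradicts the dependence.

With $q=\lfloor\log_2(p+2)\rfloor$, each additional solve thus removes one dimension from the bound, and $p+1$ solves give the exact optimum. The extended vector has at most $(m+1)^q$ entries, so the bounds remain polynomial. Table I shows the result for the in-plane problem.

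| Memory, up to logarithmic factors | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $\epsilon^0$ | finite, exact |
|---|---|---|---|---|---|
| Solves, with binaries perturbed | 1 | 2 | 4 | 8 | 16 |
| Solves, with pairwise products also perturbed | 1 | 2 | 3 | 4 | 5 |

*Table I. Sufficient numbers of on-line solves for $p=4$, from (1), (12) and Theorems 3 and 4.*

### B. Lists of Length $2^p$ Can Be Necessary for Positive Overlap

Let $\Delta=\mathbb I^p$, $g\equiv-1$, $f=\delta^{\mathsf T}(\theta-\frac12\mathbf 1)/p$ and $\sigma<1/(2p)$. The optimal value of $\delta_i$ switches at $\theta_i=\frac12-pa_i$. These $p$ hyperplanes meet at an interior point of $\Theta$. In every neighborhood of that point, each of the $2^p$ commutations is somewhere the only optimal one. Hence $\gamma_L=0$ for all $L<2^p$, whatever the perturbation.

### C. The Same Exponent on a Fixed Quadratic Problem

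The problems in Theorem 5 have descriptions that grow as $\epsilon\to0$. For tables made of convex cells, the exponent already appears on one small problem.

Let $1\le T<p$ and $\Delta=\{0,e_1,\dots,e_T\}\subset\mathbb I^T$, so that $r(T)=T$. Number the commutations $0,\dots,T$ and write $\theta=(\theta_1,\dots,\theta_T,y)$. With $\kappa=1/(4p^2)$, take $g\equiv-1$ and the costs

$$f_0=0,\qquad f_k=\kappa\big(\theta_k-\tfrac12+k\|y\|^2\big),\quad k=1,\dots,T.$$

Assume that $2\epsilon T^2+T\sigma\le\kappa/4$. Consider a cover of $\Theta$ by convex cells, each with a list of $T$ commutations that provides an $\epsilon$-solution throughout the cell. We claim that, for every perturbation, the cover has at least $\epsilon^{-(p-T)/2}/C$ cells.

For each $y\in[0,1/(2p)]^{p-T}$ we have $k\|y\|^2\le1/4$. So there is a point $\theta(y)\in\Theta$, with last coordinates $y$, at which $V^*_k-V^*_0=2\epsilon k^2$ for all $k$. At the point $(1-\zeta)\theta(y)+\zeta\theta(y')$,

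$$V_k^*-V_0^*=2\epsilon k^2-\kappa k\,\zeta(1-\zeta)\|y-y'\|^2 .$$

Suppose that $\|y-y'\|\ge4\sqrt{\epsilon T/\kappa}$. For each $l\in\{0,\dots,T\}$ we can choose $\zeta\in[0,1]$ with $\kappa\zeta(1-\zeta)\|y-y'\|^2=4\epsilon l$. There $V^*_k-V^*_l=2\epsilon(k-l)^2$, so only commutation $l$ is acceptable. The segment thus needs all $T+1$ commutations, and its endpoints cannot share a cell. A grid of values $y$ with spacing $4\sqrt{\epsilon T/\kappa}$ proves the claim.

## VI. Conclusion and Future Work

For randomly perturbed MICPs with bounded Lipschitz data and a fixed number $p$ of parameters, $2^p$ convex solves and a table of polynomial expected size give the exact optimum. Positive overlap, which is a hypothesis for single commutations in [1], holds almost surely for lists of this length. With $T$ solves and a tolerance on cost and constraint, the optimal memory exponent in the model of Definition 3 is $\max\{p-r(T),0\}/2$.

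Three questions remain. We have not optimized the powers of $\psi$ or the constants, which grow quickly with $p$. We have bounded the size and evaluation time of the patch hierarchy, but not the off-line time needed to build it. Finally, the lower bound covers access to fixed-commutation programs only, and it is open whether on-line access to continuous relaxations can lower the exponent.
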